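\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Near-Optimal Experimental Design Networks\\ in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experimental design network divides link capacity among Poisson data streams so as to maximize the expected D-optimality of the models that its learners train. This objective has been regarded as non-concave, and the best known algorithms guarantee a $1-1/e$ fraction of the optimum, less an additive error. We prove that the objective is in fact concave. We then give a centralized and a distributed algorithm that attain a $1-\epsilon$ fraction of the optimum under multicast constraints, with no additive error. The distributed algorithm is feasible in every round and needs $\epsilon^{-2}$ rounds, up to logarithmic factors. Neither its round count nor its sample count depends on the capacities, source rates, covariances, or acquisition time. The approximation guarantee and feasibility persist under outdated feedback. We also show that no analysis of the earlier Frank-Wolfe algorithm can improve on $1-1/e$.
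\end{abstract}

\begin{IEEEkeywords}
Experimental design, concavity, Poisson streams, multicast, distributed algorithms.
\end{IEEEkeywords}

\section{Introduction}
This paper concerns \emph{experimental design networks}, proposed by Liu et al.~\cite{liu} and extended to multicast and Gaussian sources by Li et al.~\cite{li}. Sensors send labeled samples over a shared network to learners, each of which fits a Bayesian linear model. The links cannot carry everything, so the network must decide which streams are most informative to whom. A city that feeds one sensor deployment to its traffic, energy, and health agencies faces this decision.

The strongest guarantee known to us is the main theorem of Li et al.~\cite[Thm.~2]{li}. With high probability, their Frank-Wolfe variant returns after $K$ iterations an allocation of utility at least
\begin{equation}\label{eq:old}
(1-e^{\epsilon_1-1})\,\OPT-\epsilon_2 ,
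\end{equation}
where $\epsilon_1>0$. This leaves three gaps. First, more than a third of the optimum may be lost. Second, $\epsilon_2$ grows like $T^2P\lambda_{\max}^2/K$, for acquisition time $T$, $P$ paths, and maximum total rate $\lambda_{\max}$. The work is therefore polynomial in the volume of data. Third, the distributed version relies on an inner loop that is only shown to converge asymptotically, and finite runs can overload links.

Our \textbf{contributions} address all three:
\begin{itemize}
\item We prove that the objective is \emph{concave} (Thm.~\ref{thm:concave}), contrary to statements in \cite{liu,li}. This holds for all feature distributions with a finite logarithmic moment.
\item We replace \eqref{eq:old} by $(1-\epsilon)\OPT$ (Thm.~\ref{thm:central}), at a cost independent of $T$, rates, capacities, and covariances. A different algorithm is needed: the ratio $1-1/e$ is tight for that of \cite{li} (Prop.~\ref{prop:fw}).
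\item We obtain the same guarantee with a distributed algorithm that runs for polylogarithmically many rounds and satisfies the exact multicast constraints throughout (Thm.~\ref{thm:dist}).
\item We extend this algorithm to outdated gradients and prices (Thm.~\ref{thm:delay}), a direction left open in \cite{li}.
\end{itemize}

Concavity comes from the fact that the redundancy between two scalar measurements is a positive semidefinite kernel. It does not by itself yield our complexity bounds, because the usual rates for gradient methods depend on the scale of the instance. To remove this dependence, we smooth the objective by randomizing the acquisition time, and we penalize each step relative to the current rates. The analysis uses concavity and DR-submodularity together.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} states the problem. Secs.~\ref{sec:central} and \ref{sec:dist} present the two algorithms, Sec.~\ref{sec:delay} treats delays, and Sec.~\ref{sec:concl} concludes. All proofs are in the appendices.

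\section{Related Work}\label{sec:related}
\noindent\textbf{Experimental Design.} The classical relaxation of D-optimal design maximizes the log-determinant of the \emph{expected} information matrix, and is concave \cite{boyd}. In \cite{liu,li} the expectation lies outside the logarithm, so that argument does not apply. Both papers prove DR-submodularity and use the Frank-Wolfe variant of Bian et al.~\cite{bian}. We keep the model of \cite{li} unchanged.

\noindent\textbf{Concavity under Poisson Sampling.} The closest antecedent of Thm.~\ref{thm:concave} is due to Dughmi, Roughgarden, and Yan \cite{dry}. They show that negative semidefinite second differences make the Poisson extension of a set function concave, and they verify this for sums of matroid ranks. We follow the same plan for the log-determinant. Kireeva and Mourrat \cite{km} express the Hessian of the information in Poisson many observations through the mutual information between pairs of observations. They show that concavity fails for general channels, and that the pairwise kernel of Gaussian channels is semidefinite in the low-signal limit. For a Gaussian prior and scalar linear measurements, we obtain semidefiniteness at every signal level. Our power series argument is of a classical kind \cite{schoenberg}; semidefiniteness conditions of this sort also drive the interpolation method for random graphs \cite{salez}.

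\noindent\textbf{Parallel Packing.} Steep congestion prices and multiplicatively bounded steps come from solvers for packing linear programs \cite{ln,young}. Awerbuch and Khandekar \cite{ak} made such solvers stateless and always feasible. For linear objectives, Diakonikolas and Kornowski \cite{dk} recently reduced the dependence on the accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$. For monotone DR-submodular objectives, Chekuri and Quanrud \cite{cq} and Ene, Nguyen, and Vladu \cite{env} reach $1-1/e-\epsilon$ in polylogarithmically many rounds. Remark~1.2 of \cite{cq} notes that near-optimal parallel maximization is unclear even for concave objectives. Averages of a function along rays, which we use for smoothing, serve as non-oblivious potentials in \cite{zhang}.

\noindent\textbf{Multicast Rate Control.} Kar, Sarkar, and Tassiulas \cite{kst} give convergent distributed algorithms for multirate multicast, with one utility per receiver. The idea of sharing a link's price among a session's fastest receivers comes from this literature. In our problem a learner's utility couples several sessions, and we seek a finite round bound.

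\section{Problem Formulation}\label{sec:model}
We restate the model of \cite{li}, indexing rates by paths. Vector inequalities are coordinatewise, and logarithms are natural.

\noindent\textbf{Network and Sources.} Each link $e$ of a directed graph has capacity $\mu^e$. A \emph{session} $j=(s,t)$ is the stream of type $t$ produced by source $s$, at rate $\lambda_{s,t}$. Its samples have features $x\sim N(0,\Sigma_s)$ in $\mathbb R^d$ and labels $x^\top\beta_t$, perturbed by independent $N(0,\sigma_{s,t}^2)$ noise. The set $\PP_j$ contains one path from $s$ to each learner interested in type $t$. We choose a rate $\lambda_p$ for each of the $P$ paths.

\noindent\textbf{Network Constraints.} The paths of a session share transmissions. The relative load on link $e$ is thus
\[
\rho_e(\lambda)=\sum_j\rho_{e,j}(\lambda),\qquad
\rho_{e,j}(\lambda)=\max_{p\in\PP_j:\,e\in p}\frac{\lambda_p}{\mu^e},
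\]
where $j$ ranges over the sessions using $e$. The function $\rho_e$ is monotone, positively homogeneous, and subadditive. For $p\in\PP_{(s,t)}$, let $u_p=\min\{\lambda_{s,t},\min_{e\in p}\mu^e\}$. The feasible set is
\[
\D=\{\lambda:\ 0\le\lambda\le u,\ \ \rho_e(\lambda)\le1\text{ for all }e\}.
\]

\noindent\textbf{Learners.} Learner $\ell$ has a Gaussian prior with covariance $\Sigma_0^\ell$, and collects data for time $T$. We retain the assumption on arrivals made in \cite{liu,li}.
\begin{assumption}
The numbers $n_p$ of samples that reach a learner over its paths are independent Poisson variables with means $T\lambda_p$.
\end{assumption}
For a path $p$ of session $(s,t)$ ending at $\ell$, written $p\to\ell$, the normalized features $z_{p,i}=(\Sigma_0^\ell)^{1/2}x_{p,i}/\sigma_{s,t}$ have law $N(0,C_p)$, where $C_p=(\Sigma_0^\ell)^{1/2}\Sigma_s(\Sigma_0^\ell)^{1/2}/\sigma_{s,t}^2$. The posterior precision, normalized by the prior, is
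\begin{equation}\label{eq:M}
M^\ell=I+\sum_{p\to\ell}\sum_{i=1}^{n_p}z_{p,i}z_{p,i}^\top .
\end{equation}

\noindent\textbf{Aggregate Utility.} The problem is to attain\footnote{Eq.~\eqref{eq:prob} uses the precision matrix, as do \cite{liu} and the proofs in \cite{li}. The normalization by the prior accounts for their subtraction of the utility at zero.}
\begin{equation}\label{eq:prob}
\OPT=\max_{\lambda\in\D}U(\lambda),\qquad U(\lambda)=\sum_\ell\E\log\det M^\ell .
\end{equation}
We discard paths with $u_p=0$ or $C_p=0$, and then unused links. This does not change $\OPT$.

\noindent\textbf{Size Parameters.} Let $S,J,H\ge1$ be upper bounds on the number of paths into a learner, of sessions on a link, and of links in a path, respectively. Put $B=dSJH$. Note that $u/J\in\D$. We measure work in operations on reals, draws from standard scalar distributions, and solutions of polynomial-size convex quadratic programs. These programs take the place of the linear programs in \cite{li}.

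\section{Centralized Algorithm}\label{sec:central}
\subsection{Concavity}
A smooth function is \emph{DR-submodular} if every entry of its Hessian is nonpositive \cite{bian}. This property of $U$ was proved in \cite{liu,li}, along with monotonicity. It does not imply concavity, which is the new part of the following theorem.

\begin{theorem}\label{thm:concave}
Let the vectors $z_{p,i}$ at each learner be independent, with a law that depends only on $p$ and satisfies $\E\log(1+\|z_{p,i}\|^2)<\infty$. Then $U$ is smooth, monotone, DR-submodular, and concave on $\mathbb R_+^P$. For $p,p'\to\ell$,
\begin{align}
\partial_pU&=T\,\E\log\bigl(1+z^\top M^{-1}z\bigr),\label{eq:grad}\\
\partial_p\partial_{p'}U&=T^2\,\E\log\bigl(1-\ip{\varphi(z)}{\varphi(z')}^2\bigr).\label{eq:hess}
\end{align}
Here $M=M^\ell$, the vectors $z,z'$ are fresh independent samples from the laws of $p,p'$ (also when $p=p'$), and $\varphi(z)=M^{-1/2}z/\sqrt{1+z^\top M^{-1}z}$.
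\end{theorem}

The proof is in App.~\ref{app:concave}. Taking point masses as the laws shows that the finite-feature problem of \cite{liu} is concave as well.

Footnote~5 of \cite{liu} reports a non-concave instance with $d=1$. That report is mistaken, as can be checked independently of Thm.~\ref{thm:concave}. Since $\log(1+y)=\int_0^\infty(1-e^{-ty})e^{-t}\,dt/t$, for constants $c_p\ge0$ the value $\E\log(1+\sum_pc_pn_p)$ equals
\[
\int_0^\infty\Bigl(1-e^{-T\sum_p\lambda_p(1-e^{-tc_p})}\Bigr)\frac{e^{-t}}{t}\,dt ,
\]
and the integrand is concave in $\lambda$.

\subsection{Algorithm Overview}
The Frank-Wolfe variant starts at zero and adds maximizers of the linearized objective over $\D$, with weights that sum to one. It never withdraws bandwidth, so concavity does not improve its ratio.

\begin{proposition}\label{prop:fw}
For every $\epsilon>0$ there is an instance of \eqref{eq:prob} on which the Frank-Wolfe variant of \cite{li}, with exact gradients and any stepsize, attains at most $(1-1/e+\epsilon)\OPT$.
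\end{proposition}

The proof is in App.~\ref{app:fw}. Thm.~\ref{thm:concave} and Prop.~\ref{prop:fw} are consistent with the experiments in \cite{li}, where distributed projected gradient ascent beats distributed Frank-Wolfe on eight of nine topologies.

Given $\epsilon\in(0,1/2]$, set
\begin{equation}\label{eq:param}
\eta=\frac{\epsilon}{13},\quad \kappa=\frac1\eta,\quad \delta=\frac\eta J,\quad R=\frac2\eta\log\frac1\delta\ \ge\frac4\eta .
\end{equation}

\noindent\textbf{Smoothing.} Let $\xi$ have density $(\kappa-1)\xi^{\kappa-2}$ on $[0,1]$. We optimize
\[
F(\lambda)=\E\,U(\xi\lambda),
\]
which is the utility under the random acquisition time $\xi T$.

\noindent\textbf{Iteration.} Start from $\lambda(0)=\delta u$. In iteration $k$, compute the estimate $\hat a$ of $\nabla F(\lambda(k))$ given in Sec.~\ref{sec:grad}, and set
\begin{align}
&v(k)\in\mathop{\arg\max}_{v\in(1-\eta)\D}\ \sum_p\hat a_p\Bigl(v_p-\frac{v_p^2}{2R\lambda_p(k)}\Bigr),\label{eq:dir}\\
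&\lambda(k+1)=(1-\gamma)\lambda(k)+\gamma\bigl(v(k)+\delta u\bigr).\label{eq:upd}
\end{align}
Lowering $v_p$ to $\min\{v_p,R\lambda_p(k)\}$ preserves feasibility and does not decrease the objective. We therefore always choose a maximizer with $v(k)\le R\lambda(k)$.

The factor $1-\gamma$ withdraws old allocations. The quadratic term matters only for a path whose rate is growing quickly. This cannot happen often, because rates stay between $\delta u_p$ and $u_p$.

\begin{theorem}\label{thm:central}
Let $\epsilon\in(0,1/2]$, $\epsilon_0\in(0,1)$, and $\gamma=1/(2R\kappa)$. Run \eqref{eq:dir}--\eqref{eq:upd} for
\[
K=\Bigl\lceil\frac1\gamma\log\frac1\eta\Bigr\rceil
=O\Bigl(\frac1{\epsilon^2}\log\frac J\epsilon\,\log\frac1\epsilon\Bigr)
\]
iterations, using $O(S^2J^2\epsilon^{-4}\log(PK/\epsilon_0))$ samples per partial derivative as in \eqref{eq:N}. Then every iterate lies in $\D$, and with probability at least $1-\epsilon_0$,
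\begin{equation}\label{eq:new}
U(\lambda(K))\ge(1-\epsilon)\,\OPT .
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:main}. Each sample costs $O(Sd^3)$, so this is a fully polynomial randomized approximation scheme in the model of Sec.~\ref{sec:model}.

\subsection{Gradient Estimation}\label{sec:grad}
For $p\to\ell$, draw $\xi$, a matrix $M$ from \eqref{eq:M} at rates $\xi\lambda$, and $z\sim N(0,C_p)$. By \eqref{eq:grad},
\begin{equation}\label{eq:Y}
Y_p=\xi T\log(1+z^\top M^{-1}z)
\end{equation}
has mean $\partial_pF(\lambda)$. No truncation of the Poisson counts is needed.

The features need not be generated one by one. For $n_p\ge d$, Bartlett's decomposition \cite{muirhead} states that $\sum_{i\le n_p}z_{p,i}z_{p,i}^\top$ has the law of $C_p^{1/2}LL^\top C_p^{1/2}$. Here $L$ is lower triangular with independent entries, $L_{ii}^2\sim\chi^2_{n_p-i+1}$, and the entries below the diagonal are standard normal. Hence one sample costs $O(Sd^3)$, however large $T\lambda_p$ is.

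We aggregate samples by the standard median of means. Let
\begin{equation}\label{eq:N}
N_1=\Bigl\lceil\frac{24S^2J^2}{\eta^4}\Bigr\rceil,\qquad
N_2=2\Bigl\lceil4\log\frac{PK}{\epsilon_0}\Bigr\rceil+1,
\end{equation}
and let $\bar Y_p$ be the median of $N_2$ averages, each of $N_1$ fresh samples. Our estimate is
\begin{align}
\hat a_p&=\min\{\bar Y_p,\ m_p/\lambda_p\},\quad\text{where}\label{eq:est}\\
m_p&=\frac{4dTu_p}{Tu_p+3}\log\bigl(1+(Tu_p+3)\tr C_p\bigr).\notag
\end{align}
The constant $m_p$ approximates the utility of path $p$ when it runs alone at rate $u_p$.

\begin{lemma}\label{lem:est}
There is a fixed vector $b\ge0$ with $\ip bu\le\eta\OPT$ such that, for every $\delta u\le\lambda\le u$ and every $p$,
\[
\Pr\bigl[\,|\hat a_p-\partial_pF(\lambda)|>b_p\bigr]\le\frac{\epsilon_0}{PK}.
\]
\end{lemma}

The proof is in App.~\ref{app:est}. It bounds the second moment of $Y_p$ in terms of the utility itself, which is why no signal-to-noise ratio appears in \eqref{eq:N}.

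\section{Distributed Algorithm}\label{sec:dist}
\subsection{Algorithm Overview}
Learners can evaluate \eqref{eq:est} and sources can execute \eqref{eq:upd}. Only the link constraints in \eqref{eq:dir} require coordination. We replace them by the prices
\begin{equation}\label{eq:price}
q_e(\lambda)=A_e\,\rho_e(\lambda)^\theta,
\end{equation}
where
\[
A_e=8R\sum_{p\ni e}m_p,\qquad \theta=\frac1\eta\log\frac{48RB}{\eta}.
\]
In round $k$, session $j$ learns the prices $\hat q_{e,j}=q_e(\lambda(k))$ of the links it uses. It then chooses $v_p\in[0,(1-\eta)u_p]$, for $p\in\PP_j$, to maximize
\begin{equation}\label{eq:local}
\sum_{p\in\PP_j}\hat a_p\Bigl(v_p-\frac{v_p^2}{2R\lambda_p(k)}\Bigr)-\sum_e\hat q_{e,j}\,\rho_{e,j}(v).
\end{equation}
As before, we take a maximizer with $v\le R\lambda(k)$. With one auxiliary variable per link, \eqref{eq:local} is a convex quadratic program that the source solves alone. In particular, the maxima in the multicast constraints are not approximated.

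\begin{theorem}\label{thm:dist}
Let $\epsilon\in(0,1/2]$, $\epsilon_0\in(0,1)$, and $\gamma=1/(2R\theta)$. Starting from $\delta u$, run \eqref{eq:local} and \eqref{eq:upd} with the estimator \eqref{eq:est} for
\[
K=\Bigl\lceil\frac1\gamma\log\frac1\eta\Bigr\rceil
=O\Bigl(\frac1{\epsilon^2}\log\frac B\epsilon\,\log\frac J\epsilon\,\log\frac1\epsilon\Bigr)
\]
rounds. Then every iterate lies in $\D$, whatever samples are drawn, and \eqref{eq:new} holds with probability at least $1-\epsilon_0$.
\end{theorem}

The proof is in App.~\ref{app:main}. The round count depends on the network only through $S$, $J$, and $H$. It does not otherwise grow with the number of links or learners.

\subsection{Implementation Details}
During setup, messages along each path $p$ determine $u_p$ and tell the learner $\Sigma_s$ and $\sigma_{s,t}$. The learner sends $m_p$ back, so that each link obtains $A_e$. A round then has three steps.
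\begin{enumerate}
\item Each source announces $\lambda_p(k)$ along each of its paths.
\item Each link evaluates \eqref{eq:price}, and each learner evaluates \eqref{eq:est}. A reply on path $p$ carries $\hat a_p$, together with $q_e/\mu^e$ for $e\in p$.
\item Each source solves \eqref{eq:local} and applies \eqref{eq:upd}.
\end{enumerate}
The rates are the only state that changes between rounds. The nodes share the constants $\eta,\delta,R,\theta,\gamma,N_1,N_2$, but no estimate of $\OPT$ or other network-wide aggregate is computed.

\section{Outdated Feedback}\label{sec:delay}
Suppose now that sources update once per round without waiting for new replies. Each gradient estimate or price used in round $k$ has been computed from some vector $\tilde\lambda$ with
\[
\tilde\lambda_p=\lambda_p(k_p),\qquad \max\{0,k-\tau\}\le k_p\le k,
\]
where $\tau\ge1$ is a known bound. The indices $k_p$ are otherwise arbitrary, and may differ from one message to another. A learner produces at most one estimate per path and round. To compensate for the delay, sources multiply the estimates they receive by $e^{-\eta/4}$ and the prices by $e^{\eta/4}$.

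\begin{theorem}\label{thm:delay}
With these corrections and $\gamma=\eta/(4\tau R\theta)$, both conclusions of Thm.~\ref{thm:dist} hold for
\[
K=\Bigl\lceil\frac1\gamma\log\frac1\eta\Bigr\rceil
=O\Bigl(\frac\tau{\epsilon^3}\log\frac B\epsilon\,\log\frac J\epsilon\,\log\frac1\epsilon\Bigr).
\]
\end{theorem}
The proof is in App.~\ref{app:main}.

\section{Conclusion}\label{sec:concl}
D-optimal rate allocation for Poisson streams is a convex optimization problem. It can be solved to any relative accuracy by a local protocol that never overloads a link. Our results are theoretical, and we have not tuned the constants. It remains open whether the round count can be lowered to $\tilde O(1/\epsilon)$, as for linear objectives \cite{dk}, and whether the common update pace in Thm.~\ref{thm:delay} can be dropped.

\newpage
\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}
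Different learners depend on disjoint sets of rates, so it suffices to treat one learner. Let $\mathbf e_p$ be the $p$-th unit vector, and let $g(n)$ be the expectation of $\log\det M$ when the vector of counts is fixed to $n$. For $M\succeq I$,
\begin{equation}\label{eq:rank1}
0\le\log\det(M+zz^\top)-\log\det M=\log(1+z^\top M^{-1}z)\le\log(1+\|z\|^2).
\end{equation}
Hence $g$ is nonnegative and grows at most linearly. The series $U(\lambda)=\sum_ng(n)\prod_pe^{-T\lambda_p}(T\lambda_p)^{n_p}/n_p!$ therefore defines an entire function, and can be differentiated term by term:
\[
\partial_pU=T\,\E[g(n+\mathbf e_p)-g(n)],\qquad
\partial_p\partial_{p'}U=T^2\,\E[g(n+\mathbf e_p+\mathbf e_{p'})-g(n+\mathbf e_p)-g(n+\mathbf e_{p'})+g(n)].
\]
The first identity and \eqref{eq:rank1} give \eqref{eq:grad}, and thus monotonicity.

The four terms in the second identity are the expected log-determinants of $M+zz^\top+z'z'^\top$, $M+zz^\top$, $M+z'z'^\top$, and $M$. This is also true for $p=p'$, because two further samples on one path are independent and identically distributed. By Sylvester's determinant identity,
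\[
\frac{\det(M+zz^\top+z'z'^\top)}{\det M}=(1+z^\top M^{-1}z)(1+z'^\top M^{-1}z')-(z^\top M^{-1}z')^2 .
\]
Dividing by the two rank-one factors and taking logarithms gives \eqref{eq:hess}. All entries of the Hessian are thus finite and nonpositive.

For concavity, note that $\|\varphi(z)\|<1$, so
\[
-\log\bigl(1-\ip{\varphi(z)}{\varphi(z')}^2\bigr)=\sum_{k\ge1}\frac1k\ip{\varphi(z)}{\varphi(z')}^{2k}
=\sum_{k\ge1}\frac1k\ip{\varphi(z)^{\otimes2k}}{\varphi(z')^{\otimes2k}} .
\]
The terms are nonnegative, so expectation and summation commute. Let $\Gamma_{p,k}=\E[\varphi(z)^{\otimes2k}\mid M]$, with $z$ drawn from the law of $p$. Since $z$ and $z'$ are independent given $M$, we have $\partial_p\partial_{p'}U=-T^2\sum_kk^{-1}\E\ip{\Gamma_{p,k}}{\Gamma_{p',k}}$. Each of these finitely many series converges. Consequently, for every real vector $h$,
\[
h^\top\nabla^2U\,h=-T^2\sum_{k\ge1}\frac1k\,\E\Bigl\|\sum_ph_p\Gamma_{p,k}\Bigr\|^2\le0 .
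\]
Thus $U$ is concave. \qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Write $U_p(y)=U(y\mathbf e_p)$. By concavity and $U_p(0)=0$, the ratio $U_p(y)/y$ is nonincreasing. By monotonicity, applied to each learner, $\sum_pU_p(\lambda_p)\le S\,U(\lambda)$. As $\delta u\le u/J\in\D$, it follows that
\begin{equation}\label{eq:singles}
\sum_pU_p(\delta u_p)\le S\,\OPT,\qquad \sum_pU_p(u_p)\le J\sum_pU_p(u_p/J)\le SJ\,\OPT .
\end{equation}
We need two auxiliary bounds.

\begin{lemma}\label{lem:m}
$U_p(u_p)\le m_p\le6d\,U_p(u_p)$.
\end{lemma}
\begin{proof}
Let $\nu=Tu_p$ and $c=(\nu+3)\tr C_p$. Let $X=\sum_{i\le n_p}\|z_{p,i}\|^2$, where $n_p$ is Poisson with mean $\nu$. Every $W\succeq0$ satisfies $1+\tr W\le\det(I+W)\le(1+\tr W)^d$. Hence
\[
\E\log(1+X)\le U_p(u_p)\le d\,\E\log(1+X).
\]
We have $\E X=\nu\tr C_p$, and $\pi=\Pr[X>0]\le\min\{1,\nu\}\le4\nu/(\nu+3)$. Jensen's inequality, conditionally on $X>0$, gives $\E\log(1+X)\le\pi\log(1+\E X/\pi)$. This expression increases with $\pi$, so it is at most $\frac{4\nu}{\nu+3}\log(1+c)$. The first inequality follows.

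For the second, Gaussian vectors satisfy $\E\|z\|^4\le3(\tr C_p)^2$, so $\E X^2\le\nu(\nu+3)(\tr C_p)^2$. By concavity, $\log(1+X)\ge\min\{1,X/c\}\log(1+c)$. Since $\min\{1,y\}\ge y-y^2/4$,
\[
\E\log(1+X)\ge\frac34\cdot\frac{\nu}{\nu+3}\log(1+c)=\frac{3m_p}{16d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
If $\lambda_p>0$, the sample \eqref{eq:Y} satisfies $\E Y_p^2\le6\,(U_p(\lambda_p)/\lambda_p)^2$.
\end{lemma}
\begin{proof}
First fix $M$. Let $X=z^\top M^{-1}z$ and $\psi(M)=\E_z\log(1+X)$. As a nonnegative quadratic form in a centered Gaussian vector, $X$ satisfies $\E X^2\le3(\E X)^2$. Put $\alpha=\psi(M)/\E X\in(0,1)$, and let $y_0>0$ solve $\log(1+y_0)=\alpha y_0$. The functions $\log(1+y)-\alpha y$ and $\log(1+y)+\alpha y-2\alpha y_0$ change sign at $y_0$ in opposite directions, so their product is nonpositive for $y\ge0$. At $y=X$, the first has mean zero. Taking the expectation of the product yields
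\begin{equation}\label{eq:cv}
\E_z\log^2(1+X)\le\alpha^2\,\E X^2\le3\psi(M)^2 .
\end{equation}

We next average over $M$, using Kac's classical moment argument. Let $M_t$ be $I$ plus the outer products of the arrivals up to time $t$ in a unit-rate Poisson stream of $N(0,C_p)$ vectors, independent of $\xi$. Put $\nu=T\lambda_p$ and $Z=\int_0^\nu\psi(M_t)\,dt$. By \eqref{eq:grad}, $\E Z=U_p(\lambda_p)$.

The function $\psi$ is nonincreasing in the semidefinite order. For $t'>t$, we have $M_{t'}\succeq I+M_{t'}-M_t$. The latter matrix is independent of $M_t$ and distributed as $M_{t'-t}$. Thus
\[
\E Z^2=2\int_0^\nu\!\!\int_t^\nu\E[\psi(M_t)\psi(M_{t'})]\,dt'\,dt
\le2\int_0^\nu\!\!\int_t^\nu\E\psi(M_t)\,\E\psi(M_{t'-t})\,dt'\,dt\le2(\E Z)^2 .
\]
The matrix in \eqref{eq:Y} can be coupled with this stream so that $M\succeq M_{\xi\nu}$. Then $\xi\nu\,\psi(M)\le Z$, and \eqref{eq:cv} gives $\E Y_p^2\le3\,\E Z^2/\lambda_p^2$.
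\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Set $b_p=\eta\,U_p(\delta u_p)/(Su_p)$. Then $\ip bu\le\eta\OPT$ by \eqref{eq:singles}. By Lemma~\ref{lem:var} and Chebyshev's inequality, with probability at least $3/4$ an average of $N_1$ samples has error at most
\[
\sqrt{\frac{24}{N_1}}\,\frac{U_p(\lambda_p)}{\lambda_p}\le\frac{\eta\delta}{S}\cdot\frac{U_p(\delta u_p)}{\delta u_p}=b_p .
\]
By Hoeffding's inequality, the median has a larger error with probability at most $e^{-N_2/8}\le\epsilon_0/(PK)$.

Finally, $F$ inherits monotonicity, DR-submodularity, and concavity from $U$, and $0\le F\le U$. With Lemma~\ref{lem:m}, this gives
\[
\partial_pF(\lambda)\le\partial_pF(\lambda_p\mathbf e_p)\le F(\lambda_p\mathbf e_p)/\lambda_p\le m_p/\lambda_p .
\]
So the minimum in \eqref{eq:est} cannot increase the error.
\end{proof}

\section{Proofs of Theorems~\ref{thm:central}, \ref{thm:dist}, and \ref{thm:delay}}\label{app:main}
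\subsection{The Smoothed Objective}
\begin{lemma}\label{lem:smooth}
The function $F$ has the following properties.
\begin{enumerate}
\item[(a)] $(1-\eta)U\le F\le U$.
\item[(b)] If $x,y\ge0$, $c\ge1$, and $y\le cx$, then $\nabla F(y)\ge c^{-\kappa}\nabla F(x)$.
\item[(c)] If $x>0$, $h\ge-\gamma x$, and $0\le(\kappa+1)\gamma\le1/2$, then
\[
F(x+h)\ge F(x)+\ip{\nabla F(x)}{h}-\kappa\sum_p\partial_pF(x)\,h_p^2/x_p .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\xi U(\lambda)\le U(\xi\lambda)\le U(\lambda)$ and $\E\xi=1-\eta$.

For (b), use DR-submodularity, the substitution $t=c\xi$, and $\nabla U\ge0$:
\[
\nabla F(y)\ge\nabla F(cx)=(\kappa-1)\int_0^1\xi^{\kappa-1}\nabla U(c\xi x)\,d\xi
=c^{-\kappa}(\kappa-1)\int_0^ct^{\kappa-1}\nabla U(tx)\,dt\ge c^{-\kappa}\nabla F(x).
\]

For (c), take $y$ on the segment from $x$ to $x+h$, and let $Q=-\nabla^2F(y)$. This matrix is symmetric and entrywise nonnegative. Differentiating $\nabla F(cy)\ge c^{-\kappa}\nabla F(y)$ at $c=1$, where equality holds, gives $Qy\le\kappa\nabla F(y)$. Since $2h_ph_{p'}\le h_p^2y_{p'}/y_p+h_{p'}^2y_p/y_{p'}$,
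\[
h^\top Qh\le\sum_p(Qy)_p\frac{h_p^2}{y_p}\le\kappa\sum_p\partial_pF(y)\frac{h_p^2}{y_p}
\le\frac{\kappa}{(1-\gamma)^{\kappa+1}}\sum_p\partial_pF(x)\frac{h_p^2}{x_p}.
\]
The last step uses $y\ge(1-\gamma)x$ and (b). As $(1-\gamma)^{\kappa+1}\ge1/2$, Taylor's theorem proves (c).
\end{proof}

Fix an optimum $\lambda^*$ of \eqref{eq:prob}. Divide its value among the paths by the Aumann--Shapley rule, $w_p=\lambda_p^*\int_0^1\partial_pF(t\lambda^*)\,dt\ge0$. Then $\sum_pw_p=F(\lambda^*)$ lies between $(1-\eta)\OPT$ and $\OPT$. If $y_p=c_p\lambda_p^*$ with $c_p\in[0,1]$, DR-submodularity gives
\begin{equation}\label{eq:shares}
F(y)=\int_0^1\ip{\nabla F(ty)}{y}\,dt\ge\int_0^1\ip{\nabla F(t\lambda^*)}{y}\,dt=\sum_pc_pw_p .
\end{equation}

\subsection{A Common Form for the Algorithms}
In the centralized case, let $\mathcal C=\D$ and set all $A_e$, and hence all prices, to zero. In the distributed cases, let $\mathcal C=\{v:0\le v\le u\}$. Write $x=\lambda(k)$, $x^+=\lambda(k+1)$, $a=\nabla F(x)$, and $q_e=q_e(x)$. The programs \eqref{eq:local} involve disjoint variables. So in all cases $v=v(k)$ maximizes
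\begin{equation}\label{eq:common}
\sum_p\hat a_p\Bigl(v_p-\frac{v_p^2}{2Rx_p}\Bigr)-\hat c(v)\quad\text{over }(1-\eta)\mathcal C,
\qquad\text{where }\ \hat c(v)=\sum_{e,j}\hat q_{e,j}\,\rho_{e,j}(v).
\end{equation}
Put $r_p=v_p/(Rx_p)\in[0,1]$. By induction, \eqref{eq:upd} implies
\begin{equation}\label{eq:range}
\delta u\le x\le u,\qquad (1-\gamma)x\le x^+\le(1+\gamma R)x .
\end{equation}
All three stepsizes satisfy $\gamma R\kappa\le1/2$. In the distributed cases, we also have $\gamma R\theta\le1/2$ and $\theta\ge2/\eta$. Lemma~\ref{lem:m} and \eqref{eq:singles} give $\sum_eA_e\le8RH\sum_pm_p\le48RB\,\OPT$. By the choice of $\theta$,
\begin{equation}\label{eq:cheap}
\sum_eA_e(1-\eta)^\theta\le\eta\OPT .
\end{equation}
We use only the following conditions on the feedback, for all $p,e,j$:
\begin{align}
&0\le\hat a_p\le2m_p/x_p,\qquad q_e\le\hat q_{e,j}\le(1+\eta)q_e,\tag{F1}\label{F1}\\
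&(1-\eta)a_p-b_p\le\hat a_p\le a_p+b_p .\tag{F2}\label{F2}
\end{align}

\begin{lemma}\label{lem:feas}
If $x\in\D$ and \eqref{F1} holds, then $x^+\in\D$.
\end{lemma}
\begin{proof}
In the centralized case, $v+\delta u\in(1-\eta)\D+\eta\D=\D$, and the claim follows by convexity.

In the distributed cases, fix a link $e$. If $\rho_e(x)\le1-\gamma R$, then $\rho_e(x^+)\le1$ by \eqref{eq:range}. Otherwise, $q_e\ge A_e(1-\theta\gamma R)\ge A_e/2$. Consider setting $v_p=0$ for all $p\ni e$. This lowers the first sum in \eqref{eq:common} by at most
\[
\sum_{p\ni e}\hat a_pv_p\le2R\sum_{p\ni e}m_p=A_e/4,
\]
and lowers $\hat c$ by at least $q_e\rho_e(v)$. Optimality of $v$ thus forces $\rho_e(v)\le1/2$. Since $\rho_e(\delta u)\le\eta$, we get $\rho_e(x^+)\le1-\gamma+\gamma(1/2+\eta)\le1$.
\end{proof}

The next lemma shows that the quadratic term in \eqref{eq:common} also pays for the curvature of the prices.

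\begin{lemma}\label{lem:kkt}
Under \eqref{F1}, $\sum_eq_e\,\rho_e(v)^2/\rho_e(x)\le R\sum_p\hat a_pr_pv_p$.
\end{lemma}
\begin{proof}
Only the distributed cases need proof. The optimality conditions for \eqref{eq:common} over a box provide a subgradient $g$ of $\hat c$ at $v$ such that $g_p\le\hat a_p(1-r_p)\le\hat a_p$ whenever $v_p>0$. As $\hat c$ is a nonnegative combination of maxima of coordinates,
\[
g_p=\sum_{e\in p}\hat q_{e,j}\,\pi_{e,p}/\mu^e\qquad(p\in\PP_j).
\]
Here, for each pair $(e,j)$, the numbers $\pi_{e,p}$ form a probability distribution on the paths that attain the maximum in $\rho_{e,j}(v)$. Each such path has $\rho_{e,j}(v)=v_p/\mu^e$ and $\rho_{e,j}(x)\ge x_p/\mu^e$. By the Cauchy--Schwarz inequality,
\[
\sum_eq_e\frac{\rho_e(v)^2}{\rho_e(x)}\le\sum_{e,j}\hat q_{e,j}\frac{\rho_{e,j}(v)^2}{\rho_{e,j}(x)}
\le\sum_{e,j}\frac{\hat q_{e,j}}{\mu^e}\sum_{p\in\PP_j:\,e\in p}\pi_{e,p}\frac{v_p^2}{x_p}
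=\sum_pg_p\frac{v_p^2}{x_p}\le R\sum_p\hat a_pr_pv_p .\qedhere
\]
\end{proof}

\subsection{Progress in One Round}
Define $\Phi(x)=\sum_e\phi_e(\rho_e(x))$, where $\phi_e(\rho)=A_e\rho^{\theta+1}/(\theta+1)$, and let $\Psi=F-\Phi$.

\begin{lemma}\label{lem:step}
If $x\in\D$ and \eqref{F1} and \eqref{F2} hold, then
\[
\Psi(x^+)\ge(1-\gamma)\Psi(x)+\gamma\Bigl[(1-10\eta)\OPT-\sum_pw_pr_p\Bigr].
\]
\end{lemma}
\begin{proof}
\emph{Utility.} Apply Lemma~\ref{lem:smooth}(c) with $h=\gamma(v-x)$. Since $x^+\ge x+h$ and $h_p^2\le\gamma^2(v_p^2+x_p^2)$,
\[
F(x^+)\ge F(x)+\gamma\ip a{v-x}-\kappa\gamma^2R\sum_pa_pr_pv_p-\kappa\gamma^2\ip ax .
\]
We have $\kappa\gamma R\le1/2$ and $\kappa\gamma\le\eta$. Concavity gives $\ip ax\le F(x)\le\OPT$. By \eqref{F2}, replacing $a_p$ with $\hat a_p$ in $\sum_pa_p(1-r_p/2)v_p$ costs at most $\ip bu\le\eta\OPT$. Hence
\begin{equation}\label{eq:Fstep}
\frac{F(x^+)-(1-\gamma)F(x)}{\gamma}\ge F(x)-\ip ax+\sum_p\hat a_p\Bigl(1-\frac{r_p}2\Bigr)v_p-2\eta\OPT .
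\end{equation}

\emph{Penalty.} We claim that
\begin{equation}\label{eq:Pstep}
\frac{\Phi(x^+)-(1-\gamma)\Phi(x)}{\gamma}\le\hat c(v)+\frac12\sum_p\hat a_pr_pv_p+\sum_eq_e\bigl(\eta-(1-\eta)\rho_e(x)\bigr).
\end{equation}
This is trivial in the centralized case. Otherwise, fix $e$, and put $\rho=\rho_e(x)>0$ and $\Delta=\rho_e(v)-(\rho-\rho_e(\delta u))$. Subadditivity gives $\rho_e(x^+)\le\rho+\gamma\Delta$. As $0\le\rho-\rho_e(\delta u)\le\rho$, we have $-\rho\le\Delta\le R\rho$ and $\Delta^2\le\rho_e(v)^2+\rho^2$. On the interval $[0,(1+\gamma R)\rho]$, we have $\phi_e''\le e^{\theta\gamma R}\,\theta q_e/\rho\le2\theta q_e/\rho$. By Taylor's theorem and $\rho_e(\delta u)\le\eta$,
\[
\phi_e(\rho_e(x^+))\le\phi_e(\rho)+\gamma q_e\bigl(\rho_e(v)+\eta-\rho\bigr)+\theta\gamma^2q_e\Bigl(\frac{\rho_e(v)^2}{\rho}+\rho\Bigr).
\]
Now $\phi_e(\rho)=q_e\rho/(\theta+1)$, and $1/(\theta+1)+\theta\gamma\le\eta/2+1/(2R)\le\eta$. Summing over $e$, and using Lemma~\ref{lem:kkt} with $\theta\gamma R\le1/2$, proves \eqref{eq:Pstep}.

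\emph{Comparison with the optimum.} The gradient at $v$ of the first sum in \eqref{eq:common} has entries $\hat a_p(1-r_p)$. The point $(1-4\eta)\lambda^*$ lies in $(1-\eta)\mathcal C$, and $\hat c$ is convex. First-order optimality of $v$ therefore gives
\begin{align}
\sum_p\hat a_p(1-r_p)v_p-\hat c(v)&\ge(1-4\eta)\Bigl[\sum_p\hat a_p(1-r_p)\lambda_p^*-\hat c(\lambda^*)\Bigr]\notag\\
&\ge\ip ay-\eta\OPT-(1-3\eta)\sum_eq_e ,\label{eq:compare}
\end{align}
where $y_p=(1-5\eta)(1-r_p)\lambda_p^*$. The second line uses \eqref{F1}, \eqref{F2}, and $\rho_e(\lambda^*)\le1$. Subtract \eqref{eq:Pstep} from \eqref{eq:Fstep} and insert \eqref{eq:compare}:
\[
\frac{\Psi(x^+)-(1-\gamma)\Psi(x)}{\gamma}\ge F(x)+\ip a{y-x}-3\eta\OPT-\sum_eq_e\bigl(1-2\eta-(1-\eta)\rho_e(x)\bigr).
\]
A term of the last sum is nonpositive if $\rho_e(x)\ge1-\eta$, and is at most $A_e(1-\eta)^\theta$ otherwise. By \eqref{eq:cheap}, the sum is at most $\eta\OPT$. Finally, concavity and \eqref{eq:shares} yield
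\[
F(x)+\ip a{y-x}\ge F(y)\ge(1-5\eta)\sum_pw_p(1-r_p)\ge(1-6\eta)\OPT-\sum_pw_pr_p .\qedhere
\]
\end{proof}

\subsection{Convergence}
\begin{lemma}\label{lem:conv}
If \eqref{F1} holds in every round, then all iterates lie in $\D$. If \eqref{F2} also holds in every round and $K\ge\gamma^{-1}\log(1/\eta)$, then $U(\lambda(K))\ge(1-13\eta)\OPT$.
\end{lemma}
\begin{proof}
The first claim follows from $\delta u\in\D$ and Lemma~\ref{lem:feas}.

For the second, let $L_p(x)=\log(x_p/(\delta u_p))$, which lies in $[0,\log(1/\delta)]$. By \eqref{eq:upd}, $x_p^+\ge(1-\gamma)(1+\gamma Rr_p)x_p$. Since $\gamma\le1/2$ and $\gamma R\le1$, this gives $L_p(x^+)-L_p(x)\ge\gamma Rr_p/2-2\gamma$. Using $L_p\ge0$ and $4/R\le\eta$, we obtain
\[
\gamma r_p\le\frac2R\bigl(L_p(x^+)-(1-\gamma)L_p(x)\bigr)+\gamma\eta .
\]
By Lemma~\ref{lem:step}, the potential $V=\Psi+\frac2R\sum_pw_pL_p$ thus satisfies
\[
V(x^+)\ge(1-\gamma)V(x)+\gamma(1-11\eta)\OPT .
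\]
Initially $\rho_e(\delta u)\le\eta\le1-\eta$, so $V(\lambda(0))\ge-\Phi(\delta u)\ge-\eta\OPT$ by \eqref{eq:cheap}. As $(1-\gamma)^K\le\eta$, it follows that $V(\lambda(K))\ge(1-12\eta)\OPT$. On the other hand, \eqref{eq:param} gives $V\le F+\frac2R\log(1/\delta)\OPT\le U+\eta\OPT$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:central} and \ref{thm:dist}]
Condition \eqref{F1} always holds, by \eqref{eq:est} and because the prices are exact. Apply Lemma~\ref{lem:est} to each of the $PK$ estimates, conditionally on the earlier rounds. By a union bound, \eqref{F2} holds throughout with probability at least $1-\epsilon_0$. Lemma~\ref{lem:conv} and $13\eta=\epsilon$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
By \eqref{eq:range}, each $\log\lambda_p$ changes by at most $\gamma R$ per round. Every vector $\tilde\lambda$ used in round $k$ therefore satisfies $e^{-\zeta}x\le\tilde\lambda\le e^{\zeta}x$, where $\zeta=\tau\gamma R=\eta/(4\theta)$. By \eqref{eq:price}, Lemma~\ref{lem:smooth}(b), and $\kappa\le\theta$,
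\[
e^{-\eta/4}q_e\le q_e(\tilde\lambda)\le e^{\eta/4}q_e,\qquad e^{-\eta/4}a\le\nabla F(\tilde\lambda)\le e^{\eta/4}a .
\]
The corrected prices thus lie between $q_e$ and $e^{\eta/2}q_e\le(1+\eta)q_e$. Moreover, $0\le\hat a_p\le m_p/\tilde\lambda_p\le2m_p/x_p$. So \eqref{F1} always holds.

Since $\delta u\le\tilde\lambda\le u$, Lemma~\ref{lem:est} applies to each of the at most $PK$ estimates at the time it is computed. With probability at least $1-\epsilon_0$, all of them are accurate. The corrected estimates then satisfy $e^{-\eta/2}a_p-b_p\le\hat a_p\le a_p+b_p$, which implies \eqref{F2}. Now apply Lemma~\ref{lem:conv}.
\end{proof}

\section{Proof of Proposition~\ref{prop:fw}}\label{app:fw}
We adapt the triangular instance from online matching \cite{kvv}. Take $n$ sources and $n$ learners, where learner $i$ wants type $i$. Source $s$ produces each type $i\le s$ at rate $1$, and the other types at rate $0$. Its paths share a private first link of capacity $1$, and all other links have capacity $n$. Let $\Sigma_s=I$, $\sigma_{s,t}=1$, and $T=d$. Fix $\omega\in(0,1/2)$ and exponents $1+\omega\ge c_1>\dots>c_n\ge1$. Learner $i$ has prior covariance $\alpha^{c_i}I$.

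The utility of learner $i$ is a concave function $f_i(y_i)$ of its total incoming rate $y_i$. A sum $W$ of $k$ outer products of independent standard Gaussian vectors has rank $\min\{k,d\}$ almost surely. Hence $\log\det(I+\alpha^{c_i}W)/\log\alpha\to c_i\min\{k,d\}$ as $\alpha\to\infty$. Let $N_y$ be Poisson with mean $dy$. Dominated convergence, justified by \eqref{eq:rank1}, gives
\[
\frac{f_i(y)}{d\log\alpha}\to c_i\,\frac{\E\min\{N_y,d\}}{d},\qquad
\frac{f_i'(y)}{d\log\alpha}\to c_i\Pr[N_y<d].
\]
By the law of large numbers, we can choose first $d$ and then $\alpha$ so large that
\[
f_i'(1-\omega)>f_{i'}'(0)\ \text{ for all }i<i',\qquad f_i(1)\ge(1-\omega)\,d\log\alpha,\qquad f_i(n)\le(1+2\omega)\,d\log\alpha .
\]
Serving learner $i$ from source $i$ at rate $1$ shows that $\OPT\ge n(1-\omega)\,d\log\alpha$.

Say that an iteration belongs to phase $i$ if, at its start, $i$ is the least index with $y_i<1-\omega$. In that phase, learner $i$ has a strictly larger derivative than every learner $i'>i$. Any source that can serve $i'$ can also serve $i$, so the linear program gives $i'$ nothing. Thus learner $i$ enters phase $i$ with rate zero. Only $n-i+1$ sources can serve it, so completing the phase takes stepsizes that sum to at least $(1-\omega)/(n-i+1)$.

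All stepsizes together sum to one. If $k$ phases are completed, then
\[
\log\frac{n+1}{n+1-k}\le\sum_{i=1}^k\frac1{n-i+1}\le\frac1{1-\omega}.
\]
At most $k+1$ learners receive any data. The approximation ratio is therefore at most
\[
\frac{1+2\omega}{1-\omega}\cdot\frac{(n+1)\bigl(1-e^{-1/(1-\omega)}\bigr)+1}{n},
\]
which tends to $1-1/e$ as $n\to\infty$ and $\omega\to0$. \qed

\end{document}
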